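# Perron–Frobenius Calibration for Finite-Sample Error Control in Multi-Class Neyman–Pearson Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-class Neyman–Pearson classification minimizes a weighted error while keeping the errors of chosen classes below prescribed levels. With two classes, one order statistic enforces the constraint with high probability, for every score and distribution. With more classes the constraints are coupled, and existing algorithms for the problem meet them only approximately. We close this gap by treating the constraints as a nonlinear Perron–Frobenius problem for additive class offsets. We prove that the least offset vector feasible on the sample has exactly the law of the least vector feasible on the population at independent Beta levels. This gives an algorithm that controls all prescribed errors with high probability and needs no complexity penalty. It competes with the oracle whose levels are tightened by the estimation error of the score and by $3\sqrt{\alpha\ln(n/\delta)/m}$, for $n$ constraints at level $\alpha$, $m$ points per class and confidence $1-\delta$. We show that the latter term is optimal up to a constant.

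## 1. Introduction

In diagnosis or lending, some classes must be recognized at a guaranteed rate. The Neyman–Pearson paradigm expresses this through constraints on class-conditional errors (Scott & Nowak, 2005). For two classes, the umbrella algorithm of Tong et al. (2018) thresholds any score at a held-out order statistic. The population constraint then holds with probability $1-\delta$, whatever the distribution.

The multi-class problem has lacked a counterpart. Tian & Feng (2025) solve it through cost-sensitive learning, and stress that their control is approximate: the errors can fall on either side of their targets. Wang et al. (2024) point out this absence of high-probability control. They obtain it for a different problem, in which classes are ordered and only errors towards less severe classes are constrained.

The obstacle is coupling. Raising the score of one class hurts every other class, so each threshold depends on all the others and on all the data. Uniform convergence handles this dependence, but its sample size *per class* grows linearly with the number of classes.

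Our starting point is an idea from certified robustness. Jin et al. (2025) study the worst-class error of smoothed classifiers through the principal eigenvalue of a margin confusion matrix. Perron–Frobenius monotonicity lets them pass from comparisons between pairs of classes to all classes at once. We apply this idea to a nonlinear map built from quantiles of the margins. Its principal eigenvalue governs feasibility, and its monotonicity makes the coupling statistically free. The contributions are as follows:

- We find the exact finite-sample law of the jointly calibrated offsets and of the eigenvalue, with no assumption on the score or the distribution (Thm. 3.1).
- We derive a multi-class umbrella algorithm with high-probability control, an oracle inequality and a running-time bound (Thm. 4.1). Its sample size per class is logarithmic in the number of constraints.
- We prove a matching lower bound for all procedures with high-probability control (Thm. 5.1).

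## 2. Preliminaries

Let $P_1,\dots,P_K$, $K\ge2$, be class-conditional laws on a measurable space $\mathcal X$. Classifiers may be randomized. The error $R_j(\phi)=P_j(\phi(X)\ne j)$ is the $j$-th column sum of the zero-diagonal confusion matrix of $\phi$. Vector inequalities are coordinatewise.

The **multi-class Neyman–Pearson problem** is specified by a set $A\subseteq[K]$ of $n\ge1$ classes, levels $\alpha\in(0,1)^A$ and a probability vector $w$. Its objective and value are

$$
J(\phi)=\sum_{j=1}^K w_jR_j(\phi),\qquad V(\alpha)=\inf\{J(\phi):R_j(\phi)\le\alpha_j\ \ \forall j\in A\}.
$$

We use this definition for all real level vectors, with $\inf\emptyset=\infty$. Since the constraints can be infeasible, a procedure may decline to return a classifier. We denote that output by $\bot$.

A measurable **score** $f:\mathcal X\to\mathbb R^K$ has been trained on separate data. For $j\in A$ we hold independent samples $S_j$, each of $m_j$ i.i.d. points from $P_j$. If the class counts are random, we condition on the labels. For an offset vector $b\in\mathbb R^K$, let $\phi_b(x)$ be the smallest index maximizing $f_i(x)+b_i$.

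Given real **margins** $\gamma_{ij}$, define

$$
g_{ij}(x)=f_i(x)-f_j(x)+\gamma_{ij},\qquad s_j(x,b)=\max_{i\ne j}\{b_i+g_{ij}(x)\},\qquad L_j(b)=P_j\big(s_j(X,b)>b_j\big).
$$

To relate the margin error $L_j$ to $R_j$, we use either of two conventions for ties.

- *Continuous case.* For $j\in A$ and $i\ne j$, the difference $f_i(X)-f_j(X)$ has no atom under $P_j$. Set $\gamma_{ij}=0$ and $G=\mathbb R$.
- *Lattice case.* All scores lie in $G=\gamma\mathbb Z$ for some $\gamma>0$. Set $\gamma_{ij}=\gamma\mathbb 1[i<j]$.

In both cases $R_j(\phi_b)=L_j(b)$ for $j\in A$ and $b\in G^K$. Rounding puts any score in the lattice case. Let $\theta=\sup_{j\in A,b,t}P_j(s_j(X,b)=t)$, which is zero in the continuous case.

A function $h:\mathbb R^K\to\mathbb R$ is **topical** if it is nondecreasing and $h(b+t\mathbf 1)=h(b)+t$ for all real $t$. Such a function is 1-Lipschitz in the sup norm. Topical maps generalize nonnegative matrices viewed in logarithmic coordinates (Gaubert & Gunawardena, 2004). Each $s_j(x,\cdot)$ is topical.

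Finally, $U\sim\mathrm{Beta}(k,m+1-k)$ is distributed as the $k$-th smallest of $m$ independent uniform variables. Hence

$$
\mathbb P(U\ge p)=\mathbb P\big(\mathrm{Bin}(m,p)\le k-1\big),\qquad p\in[0,1]. \tag{1}
$$

This identity underlies tolerance limits (Wilks, 1941) and the binary umbrella algorithm.

## 3. Class-wise error law for offset classifiers

We first explain why offsets lead to an eigenvalue problem. Let $E_{ij}=\mathbb E_{P_j}e^{g_{ij}(X)}$ for $i\neq j$, assumed finite in this paragraph only, and let $E_{jj}=0$. This surrogate confusion matrix has a Perron root $\rho$ and a positive left eigenvector $y$. Markov's inequality gives

$$
L_j(\ln y)\le\sum_iy_iE_{ij}/y_j=\rho\qquad\text{for every }j.
$$

So the eigenvalue bounds the worst-class error once the eigenvector supplies the offsets. To avoid the loss in Markov's inequality, we replace moments by quantiles. For levels $u\in(0,1)^A$ and ranks $1\le k_j\le m_j$, define for $j\in A$

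$$
T^u_j(b)=\min\{t:P_j(s_j(X,b)>t)\le u_j\},\qquad
\hat T_j(b)=\text{the $k_j$-th largest of }\big(s_j(x,b)\big)_{x\in S_j}.
$$

Both have the form

$$
T_j(b)=\min\{t:Q(s_j(X,b)>t)\le v\}. \tag{2}
$$

For $\hat T_j$, the measure $Q$ is the empirical law of $S_j$ and $v=(k_j-1)/m_j$. Quantiles preserve order and commute with shifts, so both functions are topical. Moreover, $T_j(b)\le b_j$ if and only if $Q(s_j(X,b)>b_j)\le v$.

For a family $T=(T_j)_{j\in A}$ of topical functions, call $b$ *feasible* if $b\ge0$ and $T_j(b)\le b_j$ for all $j\in A$. Let $\mathsf b(T)$ be the least feasible vector (see Lem. 3.2), or $\bot$ if no vector is feasible. Define the principal eigenvalue by the Collatz–Wielandt formula

$$
\lambda(T)=\inf_{b\in\mathbb R^K}\max_{j\in A}\,\big(T_j(b)-b_j\big)\in[-\infty,\infty).
$$

For our maps with $A=[K]$, this is an additive eigenvalue (Gaubert & Gunawardena, 2004), but we only use the formula. Shift invariance gives

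$$
\lambda(T)<0\ \Longrightarrow\ \mathsf b(T)\ne\bot\ \Longrightarrow\ \lambda(T)\le0. \tag{3}
$$

**Theorem 3.1.** *Fix any class-conditional laws, score, margins and ranks. Let $U_j\sim\mathrm{Beta}(k_j,m_j+1-k_j)$, $j\in A$, be independent. Then*

$$
\hat b:=\mathsf b(\hat T)\overset{d}{=}\mathsf b(T^U),\qquad \lambda(\hat T)\overset{d}{=}\lambda(T^U).
$$

*In particular, with $\delta_j=\mathbb P(\mathrm{Bin}(m_j,\alpha_j)\le k_j-1)$,*

$$
\mathbb P\big(\hat b\ne\bot\text{ and }L_j(\hat b)>\alpha_j\text{ for some }j\in A\big)\le1-\prod_{j\in A}(1-\delta_j). \tag{4}
$$

The right side of (4) is the failure probability of $n$ unrelated binary problems. Fitting all offsets jointly on the same data adds nothing to it. In the continuous case, every class with $\mathsf b(T^U)_j>0$ has error exactly $U_j$, by the fixed-point property in Lem. 3.2.

*Remark.* Empirical feasibility alone does not suffice. Take $A=\{1\}$. On class 1, let $f_1=0$, let $f_I=-1$ for a uniformly random $I\ne1$, and let all other scores be $-3$. Set $b_i=2$ for each $i\neq1$ that never occurs as $I$ in $S_1$, and set the other offsets to zero. The empirical error is zero, but the true error is at least $1-m_1/(K-1)$.

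### 3.1. Proof for Theorem 3.1

The first step constructs the least feasible vector.

**Lemma 3.2.** *Let $T$ be a topical family. Put $F_j(b)=\max\{0,T_j(b)\}$ for $j\in A$, and $F_j(b)=0$ otherwise. The sequence $b^0=0$, $b^{q+1}=F(b^q)$ is nondecreasing. It is bounded if and only if a feasible vector exists. In that case its limit is the least feasible vector and is a fixed point of $F$.*

**Proof.** A vector $b$ is feasible exactly when $F(b)\le b$. Since $F$ is monotone and $b^1\ge b^0$, the sequence is nondecreasing. By induction it stays below every feasible vector. If it is bounded, continuity makes its limit a fixed point, which is therefore feasible and least. $\square$

The key step shows that, once the other classes have adjusted their offsets, each class faces a single threshold on a scalar score.

**Lemma 3.3.** *Fix $j\in A$ and topical functions $T_i$, $i\in A\setminus\{j\}$, whose constraints are met by some $b\ge0$. There are a continuous path $c:[0,\infty)\to\mathbb R^K$ and a measurable $\tau:\mathcal X\to[0,\infty]$ such that, for every $Q$ and $v$ for which (2) defines a finite function $T_j$,*

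$$
\mathsf b(T)=c(t^*),\qquad t^*=\inf\{t\ge0:Q(\tau>t)\le v\}.
$$

*Here $c(\infty)=\bot$. Neither $c$ nor $\tau$ depends on $Q$ or $v$.*

**Sketch of proof.** Let $c(t)$ be the least response of the other classes to $b_j=t$. By homogeneity, no offset along this path rises faster than $t$. The regions won by class $j$ are therefore nested, and $\tau(x)$ is the time at which $x$ enters them. App. A gives the full proof. $\square$

We can now exchange the sample of one class for a random level.

**Lemma 3.4.** *Fix $j\in A$ and any topical functions $T_i$, $i\in A\setminus\{j\}$. The law of $\mathsf b(T)$ is the same for $T_j=\hat T_j$ as for $T_j=T_j^U$.*

**Proof.** If the other constraints cannot be met, both outputs are $\bot$. Otherwise apply Lem. 3.3, and put $p_t=P_j(\tau>t)$. By right continuity, $t^*\le t$ if and only if $Q(\tau>t)\le v$, for every finite $t\ge0$.

For $\hat T_j$, this event has probability $\mathbb P(\mathrm{Bin}(m_j,p_t)\le k_j-1)$. For $T^U_j$, it has probability $\mathbb P(U_j\ge p_t)$. These agree by (1). Thus $t^*$ has the same law on $[0,\infty]$ in both cases, and so does $c(t^*)$. $\square$

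To prove the theorem, take $U$ independent of the samples. Replace $\hat T_j$ by $T_j^U$, one class at a time. At the step for class $j$, the other functions are independent of $(S_j,U_j)$. Conditioning on them, Lem. 3.4 shows that the step preserves the law of the whole output. After $n$ steps we obtain $\hat b\overset d=\mathsf b(T^U)$. All outputs are measurable by Lem. 3.2, because each function is continuous in $b$ and measurable in its sample or level.

Any vector feasible for $T^U$ has $L_j\le U_j$ for $j\in A$. The left side of (4) is thus at most $\mathbb P(\exists j:U_j>\alpha_j)$, which equals the right side by (1).

Finally, fix $a\in\mathbb R$. By (3), the event $\{\lambda(T)<a\}$ is the increasing union over integers $l\ge1$ of the events $\{\mathsf b(T-a+1/l)\ne\bot\}$. Adding a constant to $T$ amounts to changing the margins. So each of these events has the same probability for $\hat T$ and $T^U$, and the eigenvalues have the same law. $\square$

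## 4. A multi-class umbrella algorithm

Fix $\delta\in(0,1)$, and assume $(1-\alpha_j)^{m_j}\le\delta/n$ for $j\in A$. This is the sample-size condition of the binary algorithm at confidence $1-\delta/n$. For $\alpha_j=\delta=0.05$, it asks for 59 points when $n=1$ and 194 per class when $n=1000$. Set

$$
k_j=\max\big\{k\ge1:\mathbb P(\mathrm{Bin}(m_j,\alpha_j)\le k-1)\le\delta/n\big\},\qquad
\epsilon_j=3\sqrt{\frac{\alpha_j\ln(n/\delta)}{m_j}}. \tag{5}
$$

The procedure returns $\hat\phi=\phi_{\hat b}$, or $\bot$ when $\hat b=\bot$.

> **Algorithm 1: Perron–Frobenius calibration (lattice case)**
>
> **Input:** score $f$, samples $S_j$, levels $\alpha_j$, tolerance $\delta$.
>
> 1. Compute the ranks in (5) and $H=\max\{|g_{ij}(x)|:j\in A,\ i\ne j,\ x\in S_j\}$. Set $b=0$.
> 2. Simultaneously for all $j\in A$, replace $b_j$ by $\max\{0,\hat T_j(b)\}$.
> 3. If $b$ did not change, return $\phi_b$. If $\max_jb_j>nH$, return $\bot$. Otherwise go to step 2.

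**Theorem 4.1.** *In the continuous or lattice case, the following hold.*

*(a) Error control. With probability at least $1-\delta$, either the output is $\bot$ or $R_j(\hat\phi)\le\alpha_j$ for all $j\in A$. In particular, an infeasible problem yields $\bot$ with probability at least $1-\delta$.*

*(b) Comparison with other offsets. Suppose $b\in G^K$, $b\ge0$, and $R_j(\phi_b)\le\alpha_j-\epsilon_j$ for all $j\in A$. With probability at least $1-\delta$, a classifier is returned, $\hat b\le b$, and $R_i(\hat\phi)\le R_i(\phi_b)$ whenever $b_i=0$.*

*(c) Oracle inequality. Let $p_j=dP_j/d\nu$ for a common measure $\nu$. Suppose $f_j=\ln(w_j\hat p_j)$, with $w_j,\hat p_j>0$ and $\Delta_j=\int|\hat p_j-p_j|\,d\nu<\infty$ for all $j\in[K]$. Put $\alpha'_j=\alpha_j-\epsilon_j-\Delta_j-\theta$. If $V(\alpha')<\infty$, then with probability at least $1-\delta$ a classifier is returned and*

$$
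J(\hat\phi)\le V(\alpha')+\sum_{j=1}^Kw_j\Delta_j .
$$

*(d) Running time. In the lattice case, given the scores and ranks, Alg. 1 computes $\hat b$ in $O\big(KN(1+n^2H/\gamma)\big)$ operations, where $N=\sum_jm_j$.*

**Sketch of proof.** Thm. 3.1 reduces (a)–(c) to deterministic statements about $\mathsf b(T^u)$ for $u$ near $\alpha$. For (c), the numbers $w_j(e^{b_j}-1)$ act as Lagrange multipliers, and the fixed-point equation is complementary slackness. App. B gives the full proof. $\square$

Part (c) needs only estimated class probabilities: take $\nu$ to be the law of $X$ and $\hat p_j(x)=\hat{\mathbb P}(Y=j\mid x)/\hat{\mathbb P}(Y=j)$. It requires no margin or smoothness condition.

It also gives a comparison at the original levels. Suppose some classifier has $R_j\le(1-\kappa)\alpha_j$ on $A$, and $\zeta=\max_{j\in A}(\epsilon_j+\Delta_j+\theta)/\alpha_j\le\kappa$. Mixing that classifier, with weight $\zeta/\kappa$, into a nearly optimal one shows that $V(\alpha')\le V(\alpha)+\zeta/\kappa$.

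**Ties and zero weights.** Let $f^0$ be any real score and let $1/\eta$ be a positive integer. Put $\gamma=\eta^2$ and

$$
f_j=\gamma\lfloor f_j^0/\gamma\rfloor-\gamma\xi_j .
$$

The $\xi_j$ are independent and uniform on $\{0,\dots,1/\eta-1\}$. They are drawn afresh for each point and treated as part of its features, which leaves $V$ unchanged.

Conditioning on everything except $\xi_j$ gives $\theta\le\eta$. Since $f^0_j-\eta\le f_j\le f^0_j$, each $\hat p_j$ is multiplied by a factor in $[e^{-\eta},1]$, so $\Delta_j$ grows by at most $\eta$. Hence the terms caused by ties and rounding can be made $O(\eta)$ in time polynomial in $K,N,H,1/\eta$. Zero weights are handled by using $(1-\eta)w+\eta\mathbf 1/K$, which changes $J$ and $V$ by at most $\eta$.

**Certified errors.** Suppose each $f_i$ is 1-Lipschitz, and take $\gamma_{ij}=2r$. Then $L_j(b)$ bounds the class-$j$ error under all perturbations of norm less than $r$. Since (4) allows any margins, it also enforces prescribed levels on these certified errors.

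## 5. Tightness of the tolerance

The term $\epsilon_j$ is the cost of insisting on (a). It cannot be reduced by more than a constant factor, even by a procedure tailored to the distribution on which its objective is judged.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $K=n+1$, $A=[n]$, $J=R_K$ and $\alpha_j=\alpha\le1/8$. Let $\delta<1/20$, $n/\delta\ge C$ and $m_j=m\ge\ln(n/\delta)/(16\alpha)$. There is a distribution $P^0$, whose value at common level $a\in[0,2\alpha]$ is $V(a)=1-a/(2\alpha)$, such that the following holds.*

*If a procedure satisfies Thm. 4.1(a) for every distribution, then under $P^0$, with probability at least $3/5$, it outputs either $\bot$ or a classifier $\phi$ with*

$$
J(\phi)\ge V\Big(\alpha-\frac1{16}\sqrt{\frac{\alpha\ln(n/\delta)}m}\Big).
$$

**Sketch of proof.** Make a sparse random set of classes slightly harder. The change cannot be detected reliably, either in aggregate or class by class. A valid procedure must therefore treat at least half of the classes conservatively. App. C gives the full proof. $\square$

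## 6. Related work

The closest results are those of Tong et al. (2018), Tian & Feng (2025) and Wang et al. (2024), described in the introduction. The Lagrangian link between our offsets and class costs is the one used by Tian & Feng. Zhang et al. (2026) extend their approach to noisy labels under a density-ratio model. Rava & Gang (2026) control two selective errors in binary classification with indecisions.

Other distribution-free methods avoid the cyclic dependence between thresholds. Label-conditional conformal prediction calibrates classes separately and returns sets of labels (Vovk, 2012; Sadinle et al., 2019). Statistically equivalent blocks (Tukey, 1947), the method of Wang et al. (2024) and MultiRisk (Joshi et al., 2025) choose thresholds sequentially. Learn then Test (Angelopoulos et al., 2025) validates any supplied list of candidates, but does not itself locate a nearly optimal one in $n$ dimensions.

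Several of our tools are classical. Lem. 3.2 is the usual least-fixed-point iteration, and its running-time analysis follows that for energy games (Brim et al., 2011). Lem. 3.3 is in the spirit of minimal Walrasian prices, under which a bidder faces a menu determined by the other bidders (Leonard, 1983). Replacing one sample at a time is Lindeberg's method. The lower bound uses the sparse-mixture second-moment technique (Ingster & Suslina, 2003). The eigenvalue view of class-wise errors is taken from Jin et al. (2025), who build on Morvant et al. (2012); our proofs do not rely on their bounds. To our knowledge, the exact law for coupled offsets and the resulting guarantees are new.

## 7. Conclusion

Class-wise error constraints define a monotone homogeneous map. Its least feasible vector is distributed as the population solution at independent Beta levels. This gives multi-class Neyman–Pearson classification the finite-sample control available for two classes, with a tolerance of optimal order. Constraints on individual off-diagonal entries of the confusion matrix are not covered by our argument.

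## Impact Statement

This work is theoretical. Its guarantees require calibration data that are independent of the score and share the class-conditional laws met in deployment.

## A. Proof for Lemma 3.3

Let $\mathcal F=\{b\ge0:T_i(b)\le b_i\text{ for all }i\in A\setminus\{j\}\}$, which is nonempty by assumption. It is closed under three operations:

1. Adding $a\mathbf 1$ with $a\ge0$, by homogeneity.
2. Lowering $b_j$ to any nonnegative value, by monotonicity.
3. Taking the coordinatewise infimum $\underline b$ of a nonempty subset, since $T_i(\underline b)\le\inf T_i(b)\le\inf b_i=\underline b_i$.

For $t\ge0$, the set $\{b\in\mathcal F:b_j\ge t\}$ is nonempty by property 1. It has a least element $c(t)$ by property 3, and $c_j(t)=t$ by property 2. For $t\le t'$, minimality gives

$$
c(t)\le c(t')\le c(t)+(t'-t)\mathbf 1 .
$$

The second inequality holds because its right side lies in $\mathcal F$ and has $j$-th coordinate $t'$. Thus $c$ is continuous. Since $s_j(x,\cdot)$ is topical,

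$$
0\le s_j(x,c(t'))-s_j(x,c(t))\le t'-t.
$$

So $t\mapsto t-s_j(x,c(t))$ is continuous and nondecreasing. Define $\tau(x)=\inf\{t\ge0:s_j(x,c(t))\le t\}$. Then, for every $t\ge0$,

$$
s_j(x,c(t))>t\iff\tau(x)>t. \tag{6}
$$

In particular $\tau$ is measurable. The construction has not used $Q$ or $v$.

Let $b$ be feasible for the full family, and put $t=b_j$. Then $c(t)\le b$, so (6) and monotonicity give

$$
Q(\tau>t)=Q\big(s_j(X,c(t))>t\big)\le Q\big(s_j(X,b)>b_j\big)\le v.
$$

Hence $t^*\le t<\infty$ and $c(t^*)\le c(t)\le b$.

Conversely, suppose $t^*<\infty$. Right continuity gives $Q(\tau>t^*)\le v$. By (6), the vector $c(t^*)\in\mathcal F$ also meets constraint $j$. So a feasible vector exists exactly when $t^*<\infty$, and $c(t^*)$ is then the least one. $\square$

## B. Proof for Theorem 4.1

The maps $T^u_j$ and $\hat T_j$ send $G^K$ into $G$. Hence the iterates of Lem. 3.2 and their limits lie in $G^K$, where $R_j(\phi_b)=L_j(b)$ for $j\in A$.

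**Part (a).** Apply (4) with $\delta_j\le\delta/n$.

**A lower bound on the random levels.** We claim that

$$
\mathbb P\big(U_j>\alpha_j-\epsilon_j\text{ for all }j\in A\big)\ge1-\delta. \tag{7}
$$

Put $\ell=\ln(n/\delta)$. The Chernoff and Bernstein inequalities (Boucheron et al., 2013, Ch. 2) state that a binomial variable $B$ with mean $\mu>0$ satisfies

$$
\mathbb P\big(B\le\mu-\sqrt{2\mu\ell}\big)\le e^{-\ell},\qquad
\mathbb P\big(B\ge\mu+\sqrt{2\mu\ell}+\ell/3\big)\le e^{-\ell}.
$$

Fix $j$ and drop the subscript. We may assume $\epsilon<\alpha$, since otherwise $U>\alpha-\epsilon$ almost surely. Then $\ell\le\sqrt{m\alpha\ell}/3$. The first inequality and (5) give $k>m\alpha-\sqrt{2m\alpha\ell}$. For $p=\alpha-\epsilon$,

$$
mp+\sqrt{2mp\ell}+\ell/3\le m\alpha-\big(3-\sqrt2-\tfrac19\big)\sqrt{m\alpha\ell}<k,
$$

because $3-\sqrt2-\frac19>\sqrt2$. By (1) and the second inequality, $\mathbb P(U\le p)=\mathbb P(\mathrm{Bin}(m,p)\ge k)\le\delta/n$. A union bound proves (7).

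By Thm. 3.1 and (7), it suffices to prove the conclusions of (b) and (c) for $\mathsf b(T^u)$, for every fixed $u\in(0,1)^A$ with $u_j>\alpha_j-\epsilon_j$.

**Part (b).** The given $b$ is feasible for $T^u$, so $b^*=\mathsf b(T^u)$ exists and $b^*\le b$. If $b_i=0$, then $b_i^*=0$ and no competing offset has increased. Therefore $\{\phi_b=i\}\subseteq\{\phi_{b^*}=i\}$.

**Part (c).** Let $\psi$ be any classifier with $R_j(\psi)\le\alpha_j'$ on $A$, and write $\psi_j(x)$ for its probability of predicting $j$. Put $d=\min_{j\in A}(u_j-\alpha_j+\epsilon_j)>0$.

Let $F$ be the map of Lem. 3.2 for $T^u$. Consider any $b\in G^K$ with $0\le b\le F(b)$, and set

$$
D_j=R_j(\phi_b)-R_j(\psi)-\Delta_j .
$$

The classifier $\phi_b$ maximizes $w_je^{b_j}\hat p_j(x)$ over $j$ at each $x$, so

$$
\sum_jw_je^{b_j}\int\hat p_j\,\big(\mathbb 1[\phi_b=j]-\psi_j\big)\,d\nu\ge0.
$$

Replacing $\hat p_j$ by $p_j$ changes the $j$-th integral by at most $\Delta_j$. Hence $\sum_jw_je^{b_j}D_j\le0$.

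If $b_j>0$, then $j\in A$ and $b_j\le T^u_j(b)$. Thus $P_j(s_j(X,b)>t)>u_j$ for all $t<b_j$. Letting $t\uparrow b_j$ gives $P_j(s_j(X,b)\ge b_j)\ge u_j$. It follows that $R_j(\phi_b)\ge u_j-\theta$, and so $D_j\ge d$. Therefore

$$
\sum_jw_jD_j+d\sum_jw_j(e^{b_j}-1)\le\sum_jw_je^{b_j}D_j\le0. \tag{8}
$$

Every iterate satisfies $0\le b^q\le F(b^q)$. Since $D_j\ge-1-\Delta_j$ and all $w_j>0$, inequality (8) bounds the iterates uniformly. By Lem. 3.2, $b^*=\mathsf b(T^u)$ exists and equals $F(b^*)$. Applying (8) to $b^*$ gives $\sum_jw_jD_j\le0$, that is,

$$
J(\phi_{b^*})\le J(\psi)+\sum_jw_j\Delta_j .
$$

Take the infimum over $\psi$.

**Part (d).** We show that $\max_j\hat b_j\le nH$ whenever $\hat b\ne\bot$. At most $n$ coordinates are positive. If the bound fails, the set $\{0,\hat b_1,\dots,\hat b_K\}$ has consecutive values $t'<t$ with $t-t'>H$. Lower every coordinate that is at least $t$ by $t-t'-H$, and call the result $b'\ge0$.

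Every inequality $\hat b_j\ge\hat b_i+g_{ij}(x)$ that held for a point $x\in S_j$ survives this change. The only case to check is that $j$ was lowered and $i$ was not. There $b'_j\ge t'+H\ge b'_i+g_{ij}(x)$. So $b'$ is feasible, contradicting the minimality of $\hat b$.

By Lem. 3.2, both stopping rules of Alg. 1 are therefore correct. Each sweep that does not stop raises $\sum_jb_j$ by at least $\gamma$ and leaves it at most $n^2H$. There are thus at most $1+n^2H/\gamma$ sweeps. Each takes $O(KN)$ operations with linear-time selection. $\square$

## C. Proof for Theorem 5.1

**Construction.** Let $\mathcal X=[n]\times\{0,1\}$. In every distribution considered, class $K$ is uniform on $[n]\times\{1\}$, so samples from it carry no information. Under $P^0$, class $j\le n$ puts mass $2\alpha$ on $(j,1)$ and the rest on $(j,0)$.

For a classifier, let $z_j$ be its probability of predicting $K$ at $(j,1)$. Then $J=1-\frac1n\sum_jz_j$ and $R_j\ge2\alpha z_j$. Equality holds if the classifier predicts $j$ on $\{j\}\times\{0,1\}$ in all remaining cases. This gives the stated formula for $V$.

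Put $h=\frac14\sqrt{\ln(n/\delta)/(m\alpha)}\le1$. Call class $j$ *hard* if its mass on $(j,1)$ is instead $2\alpha(1+h)$. For the output of the procedure, let

$$
Z=\Big\{j\in[n]:z_j>\frac1{2(1+h)}\Big\},
$$

with $Z=\emptyset$ when the output is $\bot$. If $Z$ contains a hard class, a constraint is violated.

**Likelihood ratios.** Let $\Lambda_j$ be the likelihood ratio of $S_j$ for the hard law against $P^0_j$. The two Bernoulli parameters differ by $2\alpha h$, and each satisfies $p(1-p)\ge\alpha$. Both $\chi^2$-divergences for one observation are thus at most $4\alpha h^2$. Hence

$$
\max\big\{\mathbb E_0\Lambda_j^2,\ \mathbb E_0\Lambda_j^{-1}\big\}\le(1+4\alpha h^2)^m\le M:=(n/\delta)^{1/4}.
$$

Make each class hard independently with probability $\pi=1/(8\sqrt{nM})$. Relative to $P^0$, the data then have density $W=\prod_j(1-\pi+\pi\Lambda_j)$. We have $\mathbb E_0W=1$ and

$$
\mathrm{Var}_0W\le(1+\pi^2M)^n-1\le e^{1/64}-1\le\tfrac1{60}.
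$$

Chebyshev's inequality gives $\mathbb P_0(W<1/2)\le1/15$. Markov's inequality gives $\mathbb P_0(\Lambda_j<1/(60M))\le1/60$. By Markov's inequality again, this event occurs for more than $n/4$ classes with probability at most $1/15$.

**A valid procedure is conservative.** Given the data and the internal randomness of the procedure, classes are hard independently, with probabilities $\pi\Lambda_j/(1-\pi+\pi\Lambda_j)$. Averaging guarantee (a) over the prior gives

$$
\delta\ge\mathbb E_0\Big[W\Big(1-\prod_{j\in Z}\frac{1-\pi}{1-\pi+\pi\Lambda_j}\Big)\Big]. \tag{9}
$$

Suppose $\mathbb P_0(|Z|\ge n/2)\ge1/3$. Then, with probability at least $\frac13-\frac2{15}=\frac15$, both $W\ge1/2$ and at least $n/4$ members of $Z$ have $\Lambda_j\ge1/(60M)$. On this event the product in (9) is at most $(1+\pi/(60M))^{-n/4}\le e^{-y}$, where

$$
y=\frac{n\pi}{480M}=\frac{n^{1/8}\delta^{3/8}}{3840}\ge\frac{\delta\,(n/\delta)^{1/8}}{3840}.
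$$

Since $1-e^{-y}\ge\frac12\min\{1,y\}$, inequality (9) gives $\delta\ge\frac1{20}\min\{1,y\}$. This is impossible when $\delta<1/20$ and $C^{1/8}>76800$. Hence $\mathbb P_0(|Z|\ge n/2)<1/3$.

**The objective.** Under $P^0$, with probability at least $1-\frac13-\delta\ge\frac35$, we have $|Z|<n/2$ and no constraint is violated. On this event any returned classifier has $z_j\le1/2$ for all $j$, so

$$
\frac1n\sum_jz_j\le\frac14+\frac1{4(1+h)}\le\frac12-\frac h8 .
$$

Therefore $J\ge\frac12+\frac h8=V(\alpha-\alpha h/4)$, and $\alpha h/4=\frac1{16}\sqrt{\alpha\ln(n/\delta)/m}$. $\square$
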